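# Inferring sparse dynamic networks from few replicates: an exponential lower bound in the number of parents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for inferring dynamic genetic networks often rest on two premises: each gene has few parents, and successive time points can stand in for repeated measurements. We determine how far these premises go in the Gaussian AR(1) model with identity noise covariance, nonzero coefficients of modulus in $[1/2,1]$ and an arbitrary initial law. Suppose that each of $p$ genes has at most $d$ parents and $D$ children, where $2\le d\le D\le p$, and that $r\le d$ independent series are observed. For feed-forward networks, we show that the worst-case number of time points needed to recover the graph is

$$\min\left(D,\;d^{\,d/r}\right)\log p,$$

up to factors polynomial in $d$. Thus, when large hubs are allowed, a single series must have length $d^{\,d-O(1)}\log p$, whatever the inference method. A second replicate halves the exponent, and $d$ replicates make the cost polynomial in $d$. The upper bound extends to the edges between distinct genes in networks with cycles, on average over any known prior that draws the rows of the coefficient matrix independently. The hard networks are stable, but their trajectories grow geometrically during the experiment.

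## Introduction

A gene expression time course usually follows many genes over few time points, with few replicates or none. Recovering a regulatory network from such data requires some form of sparsity. The natural form is asymmetric: a gene has a small number of regulators, while a transcription factor may have a great many targets. We ask how long the experiment must be when this is all that is assumed about the degrees.

**Time points as replicates.** Lèbre [9] models such data by a Dynamic Bayesian Network (DBN) with minimal graph $\tilde{\mathcal G}$, and introduces the $q^{th}$ order dependence graphs $\mathcal G^{(q)}$. Under faithfulness, $\mathcal G^{(q)}=\tilde{\mathcal G}$ as soon as $q$ reaches the maximal number $d$ of parents. Hence regressions of dimension about $d$ determine the network, and the number of children plays no part. Her procedure *G1DBN* estimates low order regressions by pooling the transitions of a homogeneous series, whose initial law need not be stationary. One might hope that some refinement of this approach always succeeds with $\mathrm{poly}(d)\log p$ time points.

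**Known guarantees.** Bounds of this form hold for stationary processes with a well conditioned spectral density (Basu and Michailidis [1]). For acyclic networks with equal noise spectra, Veedu et al. [16] obtain the optimal order $d\log(p/d)$ under conditioning and mixing assumptions. In their setting, restarting the experiment and prolonging it have the same value. Least squares can also be analyzed without mixing (Simchowitz et al. [13]), and recent work removes mixing assumptions for the Glauber dynamics of sparse Gaussian graphical models [12, 14].

**Known obstructions.** Information-theoretic lower bounds for network recovery are given in [2, 7, 16]. Tsiamis and Pappas [15] construct linear systems whose identification time is exponential in the dimension. These systems have degenerate noise, and the same authors show that isotropic noise gives a polynomial bound for non-explosive systems. Tu et al. [17] establish a polynomial gap between learning from few and from many trajectories.

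The mechanism closest to ours is the inconsistency of least squares when an explosive root has several eigenvectors (Phillips and Magdalinos [10], see also [11]). There, a data-dependent combination of regressors is governed by *future* noise. We borrow this idea. Lattimore's lower bound for adaptively chosen covariates [8] is also related in spirit. To our knowledge, none of these results gives a cost superpolynomial in the number of parents under isotropic noise.

**Hubs and replicates.** We show that such a cost occurs with known identity noise and without any feedback loop. The children of a hub record its noise so precisely that downstream genes can make the hub almost collinear with the other regulators of a target, along the observed path. We also show that, in our setting, this effect accounts for the worst-case cost up to factors polynomial in $d$.

Section 1 sets out the model. Section 2 gives the lower bound and the network behind it. Section 3 gives the matching upper bounds. The proofs are in the Appendix.

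**Table 1: Notations**

| | |
|---|---|
| $P=\{1,\dots,p\}$ | set of genes |
| $d$, $D$ | bounds on the numbers of parents and of children |
| $r$, $n$ | number of replicates, number of transitions in each |
| $\Delta=\min(D,d^{d/r})$ | effective number of children |
| $\mathrm{pa}(i)$ | parents of gene $i$ |
| $c$, $C$ | positive absolute constants, which may change between occurrences |

## 1 A sparse DBN model

### 1.1 Background

Throughout, $2\le d\le D\le p$ and $1\le r\le d$.

**Assumption 1.** *We observe $r$ independent copies of $(X_1,\dots,X_{n+1})$, where*

$$X_t=AX_{t-1}+\varepsilon_t,\qquad t\ge2,\tag{1}$$

*and the $\varepsilon_t$ are independent $\mathcal N(0,I_p)$ vectors, independent of $X_1$.*

**Assumption 2.** *The matrix $A=(a_{ij})$ has at most $d$ nonzero entries in each row and at most $D$ in each column. Every nonzero entry has modulus in $[1/2,1]$.*

For Gaussian $X_1$, this is the AR(1) model of [9] with zero intercept and unit noise variances. Recovering $\tilde{\mathcal G}$ amounts to recovering the sets $\mathrm{pa}(i)=\{j:a_{ij}\ne0\}$. The choice $D=p$ leaves the number of children free.

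The network is *feed-forward* if the graph on $P$ with edges $j\to i$, $j\in\mathrm{pa}(i)$, has no directed cycle and no self-loop. Then $A$ is nilpotent, and in particular stable. We count each gene among its own descendants.

We stack the replicates. The vector $x^j\in\mathbb R^{rn}$ holds the values of gene $j$ at times $1,\dots,n$. The vectors $y^i$ and $e^i$ hold the values and the noise of gene $i$ at times $2,\dots,n+1$. Thus $y^i=\sum_ja_{ij}x^j+e^i$.

### 1.2 Minimal length $n^*$

**Definition 1.** *The length $n^*=n^*(p,d,D,r)$ is the smallest $n\ge1$ for which some estimator recovers $\tilde{\mathcal G}$ with probability at least $1/2$, for every feed-forward matrix satisfying Assumption 2 and every law of $X_1$.*

We also consider random networks. A *row-independent prior* is a law on the matrices satisfying Assumption 2 under which the rows are independent. When $A$ is random, it is independent of the initial states and of the noise, and probabilities include the draw of $A$.

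## 2 A lower bound for DBN inference

### 2.1 Few parents are not enough

**Theorem 1 (Lower bound).** *Suppose that $\Delta\ge d^6$ and*

$$rn\le c\,d^{-7}\Delta\log p.$$

*There exist a row-independent prior on feed-forward networks and a centered Gaussian law for $X_1$ such that every estimator, even one knowing both, recovers $\tilde{\mathcal G}$ with probability at most*

$$\exp\left\{-(d^4p/\Delta)^{1/6}\right\}<0.04.$$

*If $p$ exceeds a threshold depending only on $d$, the bound $0.04$ also holds with $X_1\sim\mathcal N(0,I_p)$.*

### 2.2 The hard network

Let $s\ge1$ be the largest integer such that $d^{2s+4}\le\Delta$, and put

$$N=d^{2s},\qquad R=\sqrt N/2,\qquad m=2s+2.$$

Since $2s+4\le d/r$, we have

$$d\ge6,\qquad R\ge3,\qquad rm+2\le d,\qquad d^{-6}\Delta<N\le d^{-4}\Delta.\tag{2}$$

All coefficients below equal $1$ unless another value is given.

**Amplifiers.** An amplifier joins an input gene to an output gene through $2s$ intermediate layers. The first $s$ layers have $d$ genes each and the last $s$ have one gene each. Each layer, starting from the input, points to every gene of the next one, ending with the output. There are $d^s=2R$ paths from input to output, all of length $m-1$.

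**Ladders.** A ladder has genes $F_0,\dots,F_n$ and $H_0,\dots,H_n$, with an amplifier from $F_{k-1}$ to $F_k$ for each $k\ge1$. Gene $H_k$ has the parent $F_k$ and, if $k<n$, the parent $H_{k+1}$ with coefficient $1/2$. The input of the ladder is $F_0$ and its output is $H_0$. Writing amplifiers as double arrows, the ladder is

$$\begin{array}{ccccccc}
F_0&\Longrightarrow&F_1&\Longrightarrow&\cdots&\Longrightarrow&F_n\\
\downarrow&&\downarrow&&&&\downarrow\\
H_0&\xleftarrow{1/2}&H_1&\xleftarrow{1/2}&\cdots&\xleftarrow{1/2}&H_n.
\end{array}$$

The paths from $F_0$ to $H_0$ through the edge $F_k\to H_k$ have length $km+1$ and total weight $R^k$.

**Modules.** A module has three parts.

1. *A hub.* Gene $W$ has no parent. It points to the $N$ leaves of a complete $d$-ary tree of depth $2s$, whose edges are directed towards the root. The root is the input of a ladder, whose output is called $U$.

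2. *Co-regulators.* For $b=1,\dots,r$, a gene $E_b$ without parents is the input of a ladder with output $V_{b,1}$. This output starts a chain $V_{b,1}\to V_{b,2}\to\cdots\to V_{b,m}$.

3. *A target.* Gene $Y$ has no child, and

$$Y_t=\tfrac12U_{t-1}+\sum_{b,a}u_{b,a}(V_{b,a})_{t-1}+\sigma Z_{t-1}+\varepsilon_t^Y,\qquad Z=W+\frac{U}{4R}.\tag{3}$$

Here $\sigma$ is uniform on $\{0,1\}$ and $u$ is independent and uniform on $[1/2,1]^{rm}$. Only the row of $Y$ is random, and the edge $W\to Y$ is present exactly when $\sigma=1$.

The module is feed-forward. The target has at most $rm+2$ parents, the hub has at most $N+1$ children, and every other gene has at most $d+1$ children. By (2), Assumption 2 holds. Each of the $r+1$ ladders has at most $2nmd$ genes, so the module has at most $2N+5nd^2$ genes.

**Initial law.** Let $\mathbf 1_{E_b}$ be the coordinate vector of $E_b$. In each replicate, the module starts from

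$$X_1=\varepsilon_1+\Lambda\sum_{b=1}^rg_b\,A\mathbf 1_{E_b},\qquad\Lambda=256Rd^3,\tag{4}$$

where $\varepsilon_1$ and the $g_b$ are independent and standard Gaussian. In words, the $d+1$ children of $E_b$ receive a common shock. This law does not depend on $(\sigma,u)$.

### 2.3 Collinearity along the observed path

Let $\mathbf Z=x^W+x^U/(4R)$, and let $\mathbf V$ be the $rn\times rm$ matrix with columns $x^{V_{b,a}}$.

**Proposition 1.** *Under (4), with probability at least $1/2$, there exists $\delta\in\mathbb R^{rm}$ such that*

$$\|\delta\|_1\le\tfrac14\qquad\text{and}\qquad\|\mathbf Z-\mathbf V\delta\|_2\le96\sqrt{rn/N}.$$

The reason is that $Z_t-RZ_{t-m}$ has bounded variance. Solving this relation backwards in time shows that $Z$ lies within about $1/R$ of a solution of $z_t=Rz_{t-m}$. These solutions form a space of dimension $m$ per replicate, which the $rm$ co-regulators nearly span. Switching $\sigma$ can therefore be offset by a small change of $u$.

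The hidden edge is not weak at the population level. The variable $W_{t-1}$ is independent of all other genes at time $t-1$, so

$$\mathrm{Cov}(Y_t,W_{t-1}\mid X^Q_{t-1})=\sigma\qquad\text{for every }Q\subseteq P\setminus\{W\}.$$

Every graph $\mathcal G^{(q)}$ of [9] thus classifies this edge correctly. When the edge is present, its partial correlation given the other parents is $1/\sqrt2$. The difficulty comes entirely from using time points in place of replicates.

## 3 Procedures attaining the bound

### 3.1 Private noise in short windows

Put $h=\lfloor d/r\rfloor+1$, so that $d<rh\le2d$. A *window* is a set of times

$$I=\{t_0+1,\dots,t_0+h\},\qquad t_0=1+k(h+1),\quad 0\le k<\lfloor n/(h+1)\rfloor.$$

Its *past* consists of all replicates up to time $t_0$, together with any auxiliary randomization used in earlier windows. We write $x^l_I\in\mathbb R^{rh}$ for the values of gene $l$ in $I$.

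**Proposition 2.** *Let Assumptions 1 and 2 hold, with cycles allowed. Let $j\in J\subseteq P$ with $|J|\le2d$, and let $I$ be a window. Using auxiliary randomization, one can construct a vector $w$ which, given the past, is $\mathcal N(0,I_{rh})$ and independent of*

$$\Big(x^j_I-\frac{w}{\sqrt{6\Delta}},\ \ (x^l_I)_{l\in J\setminus\{j\}}\Big).$$

Within one window, only $O(d^{d/r})$ children of $j$ have time to influence $J$. On the other hand, the window contains more than $d$ observations, so $d$ regressors cannot absorb $w$. These two facts explain the form of $\Delta$.

### 3.2 Feed-forward networks

Let $\Pi_S$ be the orthogonal projector on the span of $(x^j)_{j\in S}$, and let $\mathrm{RSS}(i,S)=\|y^i-\Pi_Sy^i\|^2$. All sets $S$ below have at most $d$ elements. Put $\ell=20d\log p$.

> **Step 1: ordering the genes.** Start from $O=\emptyset$. Repeatedly append to $O$ a gene $i\notin O$ which minimizes $\min_{S\subseteq O}\mathrm{RSS}(i,S)$.
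>
> **Step 2: selecting the parents.** For each $i$, consider the sets $S$ of genes preceding $i$. Return a smallest one among those for which $\mathrm{RSS}(i,S)$ is within $\ell$ of the minimum.

Step 1 is the equal variance ordering rule of Chen et al. [4], also used in [5, 16]. Our contribution is its analysis without stationarity or conditioning assumptions.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $A$ feed-forward and any law for $X_1$. If $rn\ge Cd^2\Delta\log p$, this procedure recovers $\tilde{\mathcal G}$ with probability at least $1-1/p$.*

**Corollary 1.** *For all $2\le d\le D\le p$ and $1\le r\le d$,*

$$c\,d^{-7}\min(D,d^{d/r})\log p\ \le\ r\,n^*\ \le\ C\,d^{2}\min(D,d^{d/r})\log p.$$

*In particular, if $D=p\to\infty$, $r$ is fixed and $d\sim\tau r\log p/\log\log p$ with $\tau>0$, then $n^*=p^{\min(1,\tau)+o(1)}$.*

With a single series, about $\log p/\log\log p$ parents per gene are therefore enough to require $p^{1-o(1)}$ time points.

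### 3.3 Networks with cycles

Under row-independent priors, feedback does not increase the cost beyond a factor polynomial in $d$.

**Theorem 3.** *Let Assumption 1 hold, and let $A$ be drawn from any row-independent prior. Cycles, self-loops and unstable matrices are allowed. Estimate each set $\mathrm{pa}(i)\setminus\{i\}$ by its posterior mode. If $rn\ge Cd^3\Delta\log p$, all these estimates are correct with probability at least $1-1/p$.*

The prior of Theorem 1 is row-independent, so this bound is also sharp up to factors polynomial in $d$. The proof builds a test from Proposition 2, in the spirit of the conditional randomization test of Candès et al. [3].

## 4 Discussion and conclusion

The population results of [9] depend on the number of parents alone, and they suggest that a network with few parents is cheap to infer. For feed-forward networks with fixed $d$, Theorem 2 confirms that $O(\log p)$ time points suffice, whatever the hubs and the initial law. Theorem 1 shows that the implied constant can be as large as $d^{\,d-O(1)}$. No change of test, threshold or estimator can reduce it to a polynomial.

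Replicates and time points are therefore far from interchangeable. With unrestricted hubs and $p\ge d^d$, taking $r$ replicates replaces the factor $d^d$ by its $r^{th}$ root.

These are worst-case statements. The lower bound requires $d\ge6r$, and our constants are too crude to guide the design of a small experiment. The hard networks also have a very large dynamic range. They show what sparsity, stability and strong edges fail to guarantee, and are not meant as models of microarray data. Finally, we have not obtained the bound of Theorem 3 uniformly over networks with cycles, that is, without a prior.

# APPENDIX

## A Proofs

### A.1 Lemmas 1 to 3 and proofs

In Lemmas 1 and 2 we consider one replicate started from $X_1=\varepsilon_1$, and identify each gene with its trajectory in $\mathbb R^n$. Let $L$ be the lag operator, $(Lx)_t=x_{t-1}$ with $x_0=0$, and put $T=\mathrm{Id}-RL^m$. For a random vector $x$, let $\|x\|_*=\max_t(\mathbb Ex_t^2)^{1/2}$. Then $\|Lx\|_*\le\|x\|_*$ and $\|Tx\|_*\le(1+R)\|x\|_*$.

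**Lemma 1.** *We have $\|TZ\|_*\le3$ and $\|TV_{b,a}\|_*\le4R\sqrt m$.*

**Proof.** An amplifier gives $F_k=2RL^{m-1}F_{k-1}+\xi_k$, where $\xi_k$ collects the noise of its layers and of its output. Counting paths,

$$\|\xi_k\|_*^2\le\sum_{l=1}^sd^{1+2(s-l)}+s+1\le N=4R^2.$$

Put $\bar F=\sum_{k=0}^n(L/2)^kF_k$. Since $L^n=0$,

$$T\bar F=F_0+\sum_{k=1}^n(L/2)^k\xi_k,\qquad H_0=L\bar F+\sum_{k=0}^n(L/2)^k\varepsilon^{H_k}.$$

Hence every ladder satisfies

$$TH_0=LF_0+\nu,\qquad\|\nu\|_*\le2R+2(1+R)\le5R.\tag{5}$$

The root of the tree equals $NL^{m-1}W+\zeta$. The tree has at most $2N$ genes, each with one path to the root, so $\|\zeta\|_*\le\sqrt{2N}\le3R$. As $N/(4R)=R$, equation (5) gives

$$TZ=(W-RL^mW)+RL^mW+\frac{L\zeta+\nu}{4R}=W+\frac{L\zeta+\nu}{4R}.$$

This proves the first bound.

The trajectory $V_{b,a}$ is $L^{a-1}V_{b,1}$ plus $a-1$ independent lagged noise terms. Therefore $\|TV_{b,a}\|_*\le1+5R+(1+R)\sqrt m$. This is at most $4R\sqrt m$, because $R\ge3$ and $m\ge4$. ∎

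For $1\le a\le m$, let $\phi_a\in\mathbb R^n$ have the entry $R^k$ at each time $a+km\le n$, $k\ge0$, and zeros elsewhere.

**Lemma 2.** *If $\|Tx\|_*\le\tau$, then $x=\sum_{a=1}^m\gamma_a\phi_a+\rho$, where $(\mathbb E\gamma_a^2)^{1/2}\le2\tau$ and $\|\rho\|_*\le2\tau/R$.*

**Proof.** Let $z=Tx$, extended by zero after time $n$. Then $x_{a+km}=\sum_{l=0}^kR^{k-l}z_{a+lm}$. Take $\gamma_a=\sum_{l\ge0}R^{-l}z_{a+lm}$, which gives

$$\rho_{a+km}=-\sum_{l>k}R^{k-l}z_{a+lm}.$$

Both bounds follow from Minkowski's inequality. ∎

**Lemma 3.** *For a matrix $B$ with more rows than columns, let $Q(B)=(I+BB^\top)^{-1}$. Its eigenvalues lie in $(0,1]$ and one of them equals $1$. In operator norm,*

$$\|Q(B)B\|\le\tfrac12,\qquad\|Q(B)-Q(B')\|\le\|B-B'\|.$$

**Proof.** All claims but the last follow from the singular value decomposition. The last then follows from

$$Q(B)-Q(B')=Q(B)\left[(B'-B)B'^\top+B(B'-B)^\top\right]Q(B').\qquad∎$$

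### A.2 Proof of Propositions 1 and 2

**Proof of Proposition 1.** The shocks in (4) add $\Lambda\sum_bg_bA^t\mathbf 1_{E_b}$ to $X_t$. They leave $Z$ unchanged and, by the path count for ladders, add $\Lambda g_b\phi_a$ to $V_{b,a}$.

Let $G$ be the $r\times r$ standard Gaussian matrix of the $g_b$, with one row per replicate, and let $\Phi=I_r\otimes(\phi_1,\dots,\phi_m)$. Applying Lemmas 1 and 2 to the unshocked part of each replicate, we get

$$\mathbf Z=\Phi\gamma+\rho,\qquad\mathbf V=\Phi\,(\Lambda G\otimes I_m+M)+\Psi.$$

Since $rm\le d$, the root mean squares of $\|\gamma\|_2$, $\|\rho\|_2$, $\|M\|_F$ and $\|\Psi\|_F$ are at most

$$6\sqrt d,\qquad 6\sqrt{rn}/R,\qquad 8Rd^{3/2},\qquad 8d\sqrt{rn},$$

respectively. By Markov's inequality, with probability at least $3/4$ none of the four norms exceeds four times its bound.

The distance from a column of $G$ to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $3/4$, all $r$ distances are at least $1/(4r)$. Their inverses are the norms of the rows of $G^{-1}$, so in that case $\|G^{-1}\|\le4d^{3/2}$.

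Both events hold together with probability at least $1/2$. The least singular value of $\Lambda G\otimes I_m+M$ is then at least $64Rd^{3/2}-32Rd^{3/2}$. Put $\delta=(\Lambda G\otimes I_m+M)^{-1}\gamma$. We obtain $\|\delta\|_2\le3/(4Rd)$, hence $\|\delta\|_1\le1/4$. Moreover,

$$\|\mathbf Z-\mathbf V\delta\|_2=\|\rho-\Psi\delta\|_2\le\frac{24\sqrt{rn}}R+\frac{24\sqrt{rn}}R=96\sqrt{rn/N}.\qquad∎$$

**Proof of Proposition 2.** We condition on the past and treat each replicate separately. Let $J_k$ be the set of genes having a directed path of length at most $k$ to $J$, with $J_0=J$. Put

$$\mathcal A=\{(l,t):t\in I,\ l\in J_{t_0+h-t}\}.$$

Each parent of a vertex of $\mathcal A$ lies in $\mathcal A$ or in the past. So (1) reads $\varepsilon_{\mathcal A}=BX_{\mathcal A}+v$, where $B$ is unit triangular and $v$ is fixed. Consequently $\mathrm{Cov}(B^\top\varepsilon_{\mathcal A},X_{\mathcal A})$ is the identity matrix. The coordinate $(j,t)$ of $B^\top\varepsilon_{\mathcal A}$ is

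$$z_t=\varepsilon^j_t-\sum_{l:\,(l,t+1)\in\mathcal A}a_{lj}\,\varepsilon^l_{t+1}.\tag{6}$$

Thus, for $l\in J$ and $t,t'\in I$,

$$\mathrm{Cov}(z_t,X^l_{t'})=\mathbf 1\{(l,t')=(j,t)\}.\tag{7}$$

The nonzero terms of the sum in (6) come from children of $j$ lying in $J_{h-2}$. Since $|J_{h-2}|\le4d^{h-1}\le4d^{d/r}$, there are at most $4\Delta$ of them.

The part of $z=(z_t)_{t\in I}$ involving $\varepsilon^j$, including a possible self-loop, has covariance at most $4I_h$. The remaining part is independent of it and has diagonal covariance at most $4\Delta I_h$. Hence $\mathrm{Cov}(z)\preceq6\Delta I_h$.

Draw an independent $z'\sim\mathcal N(0,6\Delta I_h-\mathrm{Cov}(z))$ and set

$$w=(z+z')/\sqrt{6\Delta}.\tag{8}$$

Then $w$ is standard Gaussian. By (7), it is uncorrelated with $x^j_I-w/\sqrt{6\Delta}$ and with $x^l_I$ for $l\in J\setminus\{j\}$. All these vectors are jointly Gaussian, which gives the independence. ∎

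### A.3 Proof of Theorems 1 to 3 and Corollary 1

**Proof of Theorem 1.** *One module.* Let $\mathcal E$ be the event of Proposition 1. Condition on $Y_1$ and on the trajectories of all genes other than $Y$, in all replicates. These data are independent of $(\sigma,u)$ and determine $\mathcal E$. Let $f_\sigma$ be the conditional density of $y^Y$, with $u$ integrated out.

On $\mathcal E$, put $v=\mathbf Z-\mathbf V\delta$. By (3), the mean of $y^Y$ under $(1,u)$ equals its mean under $(0,u+\delta)$ plus $v$. The cube $[1/2,1]^{rm}$ shares with its translate by $\delta$ a fraction at least $1-2\|\delta\|_1\ge1/2$ of its volume. Writing $\varphi$ for the standard Gaussian density,

$$\int\min(f_0,f_1)\ge\frac12\int\min\{\varphi(y),\varphi(y-v)\}\,dy\ge\frac14e^{-\|v\|^2/4}.$$

The last step is Le Cam's inequality $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$ [6, Chapter 2]. The Bayes error $\pi$ for $\sigma$ is half the expectation of $\int\min(f_0,f_1)$, so

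$$\pi\ge\tfrac18\,\mathbb P(\mathcal E)\,e^{-2304\,rn/N}.\tag{9}$$

*Many modules.* Put $\omega=p/N$. By (2), $\omega\ge d^4p/\Delta\ge d^4\ge1296$. As $N\le d^d$, we have $\log p\le(1+d/4)\log\omega\le d\log\omega$. The hypothesis and (2) therefore give $rn\le cN\log\omega$. For $c$ small enough, $2304c\le1/6$ and

$$2N+5nd^2\le N(2+5c\sqrt\omega\log\omega)\le N\omega^{2/3}/32.$$

We can thus place $k\ge16\omega^{1/3}$ independent modules among the $p$ genes. The other genes are isolated and start from $\mathcal N(0,1)$. By (9) and Proposition 1, $\pi\ge\omega^{-1/6}/16$.

The posterior factorizes over the modules. Hence the probability of finding all $k$ values of $\sigma$ is at most $(1-\pi)^k\le\exp(-\omega^{1/6})$.

*Standard Gaussian start.* Let $\mathbb P_0$ be the law of a module without the shocks. By convexity and data processing, the divergence between the two laws of the $r$ replicates satisfies

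$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\tfrac12r^2(d+1)\Lambda^2.$$

Data processing also gives $\mathbb P(\mathcal E)\log(1/\mathbb P_0(\mathcal E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2$. So $\mathbb P_0(\mathcal E)\ge c_d$ for some $c_d>0$ depending only on $d$. Inequality (9) remains valid under $\mathbb P_0$. The success probability is then at most $\exp(-2c_d\,\omega^{1/6})$, and $\omega\ge p/d^d$ tends to infinity with $p$. ∎

**Proof of Theorem 2.** Condition on the initial states. Let $\beta(i,S)$ be the distance from $\sum_ja_{ij}x^j$ to the span of $(x^l)_{l\in S}$. We claim that, for $C$ large and each pair $(i,S)$, each of the following statements fails with probability at most $p^{-4d}$.

- **(a)** $\|e^i\|^2\le1.1\,rn$.
- **(b)** If some $j\in\mathrm{pa}(i)$ has no descendant in $S\cup(\mathrm{pa}(i)\setminus\{j\})$, then $\mathrm{RSS}(i,S)\ge1.2\,rn$.
- **(c)** If $S$ contains no descendant of $i$, then $\|\Pi_{S\cup\mathrm{pa}(i)}e^i\|^2\le\ell$.
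- **(d)** If $\mathrm{pa}(i)\not\subseteq S$, then $\beta(i,S)^2\ge9\ell$.

Statement (a) is a chi-square tail bound.

For (b), condition on all noise except that of $i$ and $j$. This fixes the regressors in $S$, the parents of $j$, and the parents of $i$ other than $j$. After deleting the first transition of each replicate, $y^i$ is Gaussian with covariance $(1+a_{ij}^2)$ times the identity. So $\mathrm{RSS}(i,S)$ stochastically dominates $\frac54\chi^2_{rn-r-d}$, and a tail bound applies again.

For (c), the projector is independent of $e^i$ and has rank at most $2d$. The failure probability is at most $2^de^{-\ell/4}\le p^{-4d}$.

For (d), pick $j\in\mathrm{pa}(i)\setminus S$ and apply Proposition 2 with $J=S\cup\mathrm{pa}(i)$. Let $\beta_I$ be the distance computed in window $I$ alone, so that $\beta(i,S)^2\ge\sum_I\beta_I^2$. Condition on the past and on the vectors listed in Proposition 2. Since $rh>d$, there is a unit vector $v$ orthogonal to every $x^l_I$, $l\in S$. Then

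$$\beta_I\ge\Big|v^\top\sum_la_{il}x^l_I\Big|,$$

and the variable inside the modulus is Gaussian with variance $a_{ij}^2/(6\Delta)\ge1/(24\Delta)$. It follows that

$$\mathbb E\big[e^{-24\Delta\beta_I^2}\mid\text{past}\big]\le3^{-1/2}\le e^{-1/2}.$$

There are $K\ge rn/(6d)$ windows. Iterating this bound gives

$$\mathbb P\big(\beta(i,S)^2<9\ell\big)\le\exp(216\Delta\ell-K/2)\le p^{-4d}.$$

There are at most $p^{2d+1}$ pairs $(i,S)$. So all the statements hold together with probability at least $1-4p^{1-2d}\ge1-1/p$. We now assume that they do.

*Step 1.* Suppose that $O$ contains the parents of each of its elements. Some gene outside $O$ has all its parents in $O$, and its score is at most $1.1\,rn$ by (a).

Now let $i\notin O$ have a parent outside $O$, and let $j$ be the last such parent in a topological order. No descendant of $j$ lies in $O$ or in $\mathrm{pa}(i)\setminus\{j\}$. By (b), the score of $i$ is at least $1.2\,rn$, so $i$ is not chosen. By induction, Step 1 returns a topological order.

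*Step 2.* Let $S$ precede $i$, and put $J=S\cup\mathrm{pa}(i)$. Splitting the residual along the range of $\Pi_J$ and its orthogonal complement, and using (c), we get

$$\mathrm{RSS}(i,S)\ge\|e^i\|^2-\ell+\big(\beta(i,S)-\sqrt\ell\big)_+^2.$$

Also $\mathrm{RSS}(i,\mathrm{pa}(i))\le\|e^i\|^2$. Hence $\mathrm{pa}(i)$ is within $\ell$ of the minimum. By (d), a set missing a parent exceeds the minimum by at least $3\ell$. The unique smallest set retained is therefore $\mathrm{pa}(i)$. ∎

**Proof of Corollary 1.** Theorem 2 gives the upper bound, and Theorem 1 gives the lower bound when $\Delta\ge d^6$.

When $\Delta<d^6$, it suffices to prove the classical bound $rn^*\ge c\log p$. Take $X_1\sim\mathcal N(0,I_p)$ and $\lfloor p/2\rfloor$ disjoint ordered pairs of genes. Let each pair independently carry an edge of coefficient $1$ with probability $1/2$. For one pair, the divergence between the two hypotheses is $rn/2$. The inequality $\int\min(f,g)\ge\frac12e^{-\mathrm{KL}(f\|g)}$ [6, Chapter 2] gives a Bayes error of at least $\frac14e^{-rn/2}$.

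Success with probability $1/2$ thus requires $\lfloor p/2\rfloor e^{-rn/2}\le4\log2$. Together with $rn\ge1$, this yields the claim. The last assertion of the corollary follows from $d^{d/r}=p^{\tau+o(1)}$. ∎

**Proof of Theorem 3.** Given the initial states, the likelihood is proportional to

$$\prod_i\exp\Big(-\tfrac12\big\|y^i-\textstyle\sum_ja_{ij}x^j\big\|^2\Big).$$

The rows therefore remain independent under the posterior. Revealing the other rows does not change the posterior mode of $\mathrm{pa}(i)\setminus\{i\}$, and this mode minimizes the probability of error.

It is thus enough to construct a randomized estimator which knows every row except row $i$ and which errs with probability at most $p^{-2}$, for every $A$ and all initial states. A union bound over $i$ then concludes.

*The estimator.* Let $\kappa$ be a large absolute constant, and put

$$\eta=p^{-\kappa d},\qquad\ell'=5\kappa d^2\log p.$$

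We use the first $K=\lceil864\Delta\ell'\rceil$ windows, which exist when $C$ is large enough.

Let $S_0$ be a candidate parent set, with $|S_0|\le d$. A *challenger* of $S_0$ consists of a set $S$ with $|S|\le d$, a gene $j\in S\setminus(S_0\cup\{i\})$, and a vector $\theta'\in([-1,1]\cap\eta^3\mathbb Z)^S$. There are at most $p^{4\kappa d^2}$ challengers.

For each challenger and window, construct $w$ by (6) and (8), with $J=S_0\cup S$ and with row $i$ of $A$ replaced by zero. Only the noise of genes other than $i$ appears, and it can be computed from the known rows. Whatever row $i$ is, given the past, $w$ is standard Gaussian and independent of $e^i_I$. Here $e^i_I$ and $y^i_I$ refer to the times $t+1$, $t\in I$.

Let $\bar X$ be the matrix with columns $x^l_I$, $l\in S$, except that column $j$ is $x^j_I-w/\sqrt{6\Delta}$. With $Q$ as in Lemma 3, define

$$f=Q(\eta\bar X)\,(y^i_I-\bar X\theta'),\qquad\psi_I=\lambda\,w^\top f-\frac{\lambda^2}2\|f\|^2,\qquad\lambda=\frac{\operatorname{sign}\theta'_j}{6\sqrt{6\Delta}}.$$

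Reject $S_0$ if $\sum_I\psi_I\ge\ell'$ for some challenger. Return the intersection of the sets that are not rejected, with $i$ removed.

*The true set survives.* Let $S_0=\mathrm{pa}(i)$. Then $\mathrm{pa}(i)\subseteq J$, so no shortest path to $J$ uses an edge into $i$. Also $a_{ij}=0$. Replacing row $i$ by zero has therefore changed neither $\mathcal A$ nor (6), and Proposition 2 applies.

Given the past, $w$ is uncorrelated with $\bar X$, with $(x^l_I)_{l\in S_0}$ and with $e^i_I$. By joint Gaussianity it is independent of $f$, whence $\mathbb E[e^{\psi_I}\mid\text{past}]=1$. By Markov's inequality and a union bound, $S_0$ is rejected with probability at most $p^{4\kappa d^2}e^{-\ell'}=p^{-\kappa d^2}$.

*Incomplete sets are rejected.* Suppose that $j\in\mathrm{pa}(i)\setminus(S_0\cup\{i\})$. Take $S=\mathrm{pa}(i)$, and take for $\theta'$ a grid point within Euclidean distance $\eta^2$ of the true coefficient vector $\theta$. Then

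$$y^i_I-\bar X\theta=\tilde e:=e^i_I+\alpha w,\qquad\alpha=a_{ij}/\sqrt{6\Delta}.$$

Note that $|\lambda|\le|\alpha|/3$ and $\alpha\lambda\ge1/(72\Delta)$.

Let $\bar M=\mathbb E[\bar X\mid\text{past}]$ and $f^0=Q(\eta\bar M)\tilde e$. Define $\psi^0_I$ as $\psi_I$ with $f^0$ in place of $f$. By Lemma 3,

$$\|f-f^0\|\le\eta\big(\|\bar X-\bar M\|_F\|\tilde e\|+1\big),\qquad\max(\|f\|,\|f^0\|)\le\|\tilde e\|+1.$$

The rows of $A^k$ have $\ell_1$ norm at most $d^k$. So, given the past, the entries of $\bar X-\bar M$ are centered Gaussians with standard deviation at most $1+\sum_{k<h}d^k\le3d^d$. There are at most $2d^2$ entries. Hölder's inequality gives $\mathbb E|\psi_I-\psi^0_I|\le C\eta d^{d+2}$, and hence

$$\mathbb P\Big(\sum_I|\psi_I-\psi^0_I|>1\Big)\le CKp^{(2-\kappa)d}.\tag{10}$$

The matrix $Q(\eta\bar M)$ is determined by the past. In its eigenbasis, $\psi^0_I$ is a sum of conditionally independent terms $\lambda'w_k\tilde e_k-\lambda'^2\tilde e_k^2/2$, where $\lambda'$ is $\lambda$ times an eigenvalue. A Gaussian integral gives

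$$\mathbb E\exp\Big(-\lambda'w_k\tilde e_k+\tfrac12\lambda'^2\tilde e_k^2\Big)=\big(1+2\alpha\lambda'-\lambda'^2(2+\alpha^2)\big)^{-1/2}\le(1+\alpha\lambda')^{-1/2}.$$

Every such factor is at most $1$, and one eigenvalue equals $1$. Therefore $\mathbb E[e^{-\psi^0_I}\mid\text{past}]\le e^{-1/(288\Delta)}$, and

$$\mathbb P\Big(\sum_I\psi^0_I<\ell'+1\Big)\le\exp\Big(\ell'+1-\frac K{288\Delta}\Big)\le e^{-\ell'}.\tag{11}$$

Outside the events in (10) and (11), $S_0$ is rejected.

If the true set survives and every incomplete set is rejected, the estimator returns $\mathrm{pa}(i)\setminus\{i\}$. There are at most $p^{2d}$ sets $S_0$, and $K\le C\kappa p^4$. The total error probability is thus at most

$$p^{-\kappa d^2}+p^{2d}\Big(C\kappa\,p^{4+(2-\kappa)d}+p^{-5\kappa d^2}\Big),$$

where $C$ does not depend on $\kappa$. This is at most $p^{-2}$ for $\kappa$ large enough. ∎
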